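# When Do Recommendation Models Memorize Popularity? A Sharp Threshold under Negative Sampling and Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommendation models tend to store item popularity in the principal singular vector of their score matrix. Lin et al. proved this for Zipf popularity with a large enough exponent $\alpha$. Their theorem and its later extension assume that the scores form a truncated SVD of the data, which excludes negative sampling and the BCE and BPR losses. We remove this assumption and obtain two results: 1) For $\alpha>2$, the entry magnitudes of the principal singular vector have cosine at least $c(\alpha)>0$ with popularity, at every level of weight decay. This holds for a broad class of pointwise losses under any negative sampler, for BPR, and for BCE with a global offset. The signed cosine tends to one as $\alpha$ and the catalog grow. 2) The exponent 2 is the exact threshold for sampled MSE and for BPR. For MSE with arbitrary weights we also find the exact threshold for the signed cosine, $\alpha_*\approx3.457$, and the exact leading term of its worst-case distance from one.

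## 1 Introduction

Recommender systems are trained on long-tailed interaction data, and their outputs favor popular items. Lin et al. [1] traced this to a *memorization effect*: the principal right singular vector $\mathbf q$ of the score matrix is close in direction to the popularity vector $\mathbf r$. For a Zipf law with exponent $\alpha>2$ they proved

$$\cos(\mathbf r,\mathbf q)\ge\sqrt{\frac{2-\zeta(\alpha)}{\zeta(2\alpha)}},\tag{1}$$

where $\zeta$ is the Riemann zeta function.

The existing theory has two limitations: 1) Both [1] and its extension by Lyubinin [2] identify the score matrix with a truncated SVD of the data. This is valid for unweighted MSE, but fails in general under negative sampling, BCE or BPR. 2) Analyses of other objectives treat population-optimal softmax logits [3] or one-step changes of embedding norms [4]. They give no alignment guarantee for a model trained on an arbitrary finite dataset.

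We work directly with the optimality conditions of the training objective and find two effects.

**1) Memorization Effect.** *For $\alpha>2$, memorization survives the choice of loss, sampler and weight decay.* For pointwise losses the cause is a fourth-root law, $|q_i|\lesssim(r_i/r_{\max})^{1/4}$, which holds on every dataset. Under a Zipf law this bound is square-summable exactly when $\alpha>2$.

**2) Breakdown Effect.** *For $1<\alpha<2$, unpopular items can take over the principal singular vector.* This can happen with one sampled negative per positive, and also under BPR.

Our contributions are:

- Extending the memorization theorem to general pointwise losses, BPR and BCE, with (1) recovered as a special case.
- Proving that 2 is the exact threshold for sampled MSE and for BPR.
- Determining, for MSE with arbitrary weights, the exact threshold for the signed cosine and its worst-case value $1-(\frac12+o(1))2^{-\alpha/2}$ as $\alpha\to\infty$.

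## 2 Preliminaries

**Task Formulation.** There are $n$ users and $m\ge2$ items, with interaction matrix $Y\in\{0,1\}^{n\times m}$. Let $S_i$ be the set of users of item $i$, and $P_u$ the set of items of user $u$. The popularities $r_i=|S_i|$ are sorted as $r_1\ge\dots\ge r_m\ge1$. Put $\rho_i=r_i/r_1$.

**Recommendation Models.** Embeddings $U\in\mathbb R^{n\times d}$ and $V\in\mathbb R^{m\times d}$ give the score matrix $Z=UV^\top$. A *trained model* is a global minimizer, with $Z\neq0$, of

$$L(UV^\top)+\tfrac\lambda2\left(\|U\|_F^2+\|V\|_F^2\right).$$

The weight decay $\lambda$ is any positive number unless stated otherwise. The model has *sufficient capacity* if $d\ge\min(n,m)$ or $\operatorname{rank}Z<d$.

**Objective Functions.** A *pointwise loss* has the form

$$L(Z)=\sum_{y_{ui}=1}f(z_{ui})+\sum_{y_{ui}=0}h_{ui}(z_{ui}).$$

All functions are differentiable, $f$ is convex with $f'(0)\le0$, and $z\,h_{ui}'(z)\ge0$ for all $z$. The main example is *weighted MSE* [5], with $f(z)=\frac12(1-z)^2$ and $h_{ui}(z)=\frac12w_{ui}z^2$. The weight $w_{ui}\ge0$ can be the realized or expected number of times that $(u,i)$ is drawn as a negative, so every sampler is covered.

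With $f_0(z)=\log(1+e^{-z})$, we also consider BPR [6] and BCE:

$$L_{\rm BPR}=\sum_u\sum_{i\in P_u}\sum_{j\notin P_u}f_0(z_{ui}-z_{uj}),$$

$$L_{\rm BCE}=\sum_{y_{ui}=1}f_0(z_{ui}+z_0)+w\sum_{y_{ui}=0}f_0(-z_{ui}-z_0).$$

Here $w>0$ is arbitrary, and $z_0$ is a trained, unpenalized scalar offset.

**Popularity Memorization.** Let $\sigma_1=\|Z\|_2$. Let $\mathbf q=(q_1,\dots,q_m)$ be any unit principal right singular vector of $Z$, oriented so that $q_1\ge0$. We compare $\mathbf r$ with three vectors:

- $\mathbf q$ itself;
- its entrywise absolute value $|\mathbf q|$;
- any nonnegative unit principal right singular vector $\mathbf q^+$ of the rectified scores $Z_+=\max(Z,0)$.

In the setting of [1], $\mathbf q$ is a Perron vector of $Y^\top Y$, so the first two coincide. In general $\mathbf q$ can have mixed signs.

## 3 Understanding Popularity Memorization

This section addresses two questions:

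1) When does memorization survive practical training objectives?
2) When does it break down?

### 3.1 Popularity Memorization Effect

*3.1.1 Empirical Motivation.* A truncated SVD of $Y$ has $\sigma_1^2\le\|Y\|_F^2$, which is the number of interactions. The measurements in [1] therefore imply the following.

**Observation 1.** *The MSE models reported in [1] have $\sigma_1^2\approx1.16\times10^7$ on Douban and $8.32\times10^6$ on Globo. These datasets contain only $7.17\times10^6$ and $2.02\times10^6$ interactions. Neither score matrix is a truncated SVD of its data.*

A theory of such models must allow training to change the spectrum.

*3.1.2 Theoretical Analyses.* We use the Zipf law of [1], rounded to integers.

**Hypothesis 1.** *For some $\alpha>1$, $r_i=\lfloor r_1i^{-\alpha}\rfloor\ge1$ for all $i\le m$. In particular, $\frac12i^{-\alpha}\le\rho_i\le i^{-\alpha}$.*

Throughout, $c(\alpha)$ denotes a positive constant that depends only on $\alpha$.

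**Theorem 1 (Memorization under pointwise losses).** *For any data, any pointwise loss and any trained model with sufficient capacity,*

$$|q_i|\le\varepsilon_i:=\rho_i^{1/4}+\tfrac12\rho_i^{1/2}\qquad\text{for all }i.\tag{2}$$

*Assume Hypothesis 1 with $\alpha>2$, and put $\tau_k=\sum_{k<i\le m}\varepsilon_i^2$. Then*

$$\cos(\mathbf r,|\mathbf q|)\ge\max_{k\le m}\rho_k\sqrt{\frac{(1-\tau_k)_+}{\zeta(2\alpha)}}\ge c(\alpha),\qquad\cos(\mathbf r,\mathbf q^+)\ge c(\alpha).\tag{3}$$

*For $\alpha\ge4$, also $\cos(\mathbf r,\mathbf q)\ge0.3$. As $\alpha\to\infty$, all three cosines are at least $1-(\frac12+o(1))2^{-\alpha/2}$, uniformly in all other parameters.*

Appendix A.2 gives the proof. It compares each interaction of item $i$ with each interaction of the most popular item. Convexity orders the scores and their gradients oppositely, and this comparison eliminates both $f$ and $\lambda$.

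For MSE the constants improve. Let $\alpha_*=3.457\ldots$ solve $\zeta(\alpha_*/2)=2$.

**Theorem 2 (Memorization under weighted MSE).**

*(a) For any weights and any trained model with sufficient capacity, $|q_i|\le\rho_i^{1/4}$. Under Hypothesis 1 with $\alpha\ge\alpha_*$ and $\beta=\zeta(\alpha/2)-1$,*

$$\cos(\mathbf r,\mathbf q)\ge\frac{\frac12\big(\sqrt{\beta^2+4}-\beta\big)-\big(\zeta(5\alpha/4)-1\big)}{\sqrt{\zeta(2\alpha)}}>0.55.\tag{4}$$

*(b) Suppose all weights lie in $[w,1]$, where $0<w\le\frac12$. Then for every $d\ge1$ and $\lambda\ge0$, every trained model satisfies*

$$q_i^2\le\frac{\rho_i}{4w(1-w)}.$$

*Under Hypothesis 1, $\cos(\mathbf r,|\mathbf q|)$ is then at least a positive constant depending only on $\alpha$ and $w$. If $w=\frac12$ and $\zeta(\alpha)\le2$, it is at least the right side of (1).*

The proof is in Appendix A.3. Part (b) contains (1) as the case of unit weights and $\lambda=0$. A sampler that draws a few negatives per positive gives most pairs a weight near zero, and there part (a) is needed.

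BPR and BCE keep pushing negative scores downward, so they require additional arguments.

**Theorem 3 (Memorization under BPR and BCE).** *Assume Hypothesis 1 with $\alpha>2$, and take a trained model with sufficient capacity. For $1\le k<m$ put $R_k=\sum_{i>k}\rho_i$. Under BPR,*

$$\sum_{i>k}q_i^2\le\frac km+\frac{2\zeta(\alpha/2)}{1-2^{-\alpha}}\sum_{i=1}^m\sqrt{\min(\rho_i,R_k)}.\tag{5}$$

*Under BCE,*

$$\Big(\sum_{i>k}q_i^2\Big)^{1/2}\le\Big(\sum_{i>k}\sqrt{\rho_i}\Big)^{1/2}+\sqrt{R_k}+\frac{2\zeta(\alpha/2)}{\sqrt{m-k}}.\tag{6}$$

*In both cases, with an absolute constant $C$,*

$$\cos(\mathbf r,|\mathbf q|)\ge c(\alpha),\qquad\cos(\mathbf r,\mathbf q)\ge1-C\left(2^{-\alpha/2}+1/m\right).$$

See Appendix A.4. The term $1/m$ is unavoidable for BPR, because $\mathbf q$ is then orthogonal to the all-ones vector.

### 3.2 Popularity Memorization Breakdown

**Theorem 4 (Breakdown).** *All data below satisfy Hypothesis 1, and $d\ge m$.*

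*(a) Fix $1<\alpha<2$ and $\nu\ge0$. For each $m\ge20$ there are $Y$ and $\lambda$ with the following property. For all weights with $\sum_{i\notin P_u}w_{ui}\le\nu|P_u|$ for every $u$, every MSE minimizer is nonzero and satisfies*

$$\cos(\mathbf r,|\mathbf q|),\ \cos(\mathbf r,\mathbf q^+)=O_{\alpha,\nu}\big(m^{-(2-\alpha)/4}\big).$$

*On the same data, with weight decay $m\lambda/2$, every BPR minimizer is nonzero and satisfies*

$$\cos(\mathbf r,|\mathbf q|)=O_\alpha\big(m^{-(2-\alpha)/4}\sqrt{\log m}\big).$$

*(b) For $\alpha\ge2$ there is a sequence of trained weighted MSE models whose three cosines all converge to*

$$\frac{\zeta(5\alpha/4)}{\sqrt{\zeta(\alpha/2)\,\zeta(2\alpha)}}.$$

*This value is read as $0$ at $\alpha=2$. It equals $1-(\frac12+o(1))2^{-\alpha/2}$ as $\alpha\to\infty$.*

*(c) For $1<\alpha<\alpha_*$ there is a trained weighted MSE model with simple $\sigma_1$ and $\cos(\mathbf r,\mathbf q)=0$.*

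Appendix A.5 gives the constructions. Part (a) applies to every sampler that draws at most $\nu$ negatives per positive. A block of tail items produces a singular value of order $m\sqrt{r_m}\asymp\sqrt{r_1}\,m^{1-\alpha/2}$, which outgrows the head scale $\sqrt{r_1}$ when $\alpha<2$. Parts (b) and (c) use zero negative weights, where minimizers are not unique. They show that guarantees covering all weights and all minimizers cannot be improved.

The table shows when a uniform positive lower bound exists.

| Objective | Vector compared with $\mathbf r$ | Bound exists | No bound exists |
|---|---|---|---|
| All pointwise losses, or MSE with all weights | $\lvert\mathbf q\rvert$, $\mathbf q^+$ | $\alpha>2$ | $1<\alpha\le2$ |
| MSE with all weights | $\mathbf q$ | $\alpha\ge\alpha_*$ | $1<\alpha<\alpha_*$ |
| BPR | $\lvert\mathbf q\rvert$ | $\alpha>2$ | $1<\alpha<2$ |
| BCE with offset | $\lvert\mathbf q\rvert$ | $\alpha>2$ | not determined |

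The transition at $\alpha_*$ is a jump. The signed cosine can vanish just below it, and it always exceeds $0.55$ at $\alpha_*$.

## 4 Related Work

**Analyses on Popularity Memorization.** The memorization theorem is due to Lin et al. [1], as is the strategy of bounding the mass of $\mathbf q$ outside the top item. Their proof sets aside negative sampling and weight decay, and relates BCE to MSE by an informal Taylor expansion. Lyubinin [2] treats arbitrary popularity distributions and top-$k$ singular subspaces, again for a truncated SVD. Cheng [3] identifies a rank-one log-popularity term in population-optimal softmax logits. Loveland et al. [4] connect weight decay with popularity-dependent embedding norms through mini-batch updates.

**Methods for Regularized Factorization.** The nuclear-norm form of weight decay and its optimality conditions (Lemma 1) are standard [7, 8]. The majorization step in Theorem 2(b) comes from weighted low-rank approximation [9]. For one-hot labels, studies of imbalanced neural collapse find squared classifier norms that scale like the square root of class size [10, 11]. Our examples in Theorem 4(b, c) use the same kind of calculation. Theorem 1 proves a corresponding upper bound for arbitrary interaction patterns and all pointwise losses.

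## 5 Conclusion

Popularity memorization does not require the score matrix to share its spectrum with the data. It holds under negative sampling, weight decay, BPR and BCE once the Zipf exponent exceeds 2, and this threshold is exact for sampled MSE and BPR.

Our guarantees concern global minimizers with free embeddings, and the BCE result concerns the logits without their offset. We leave open the sharpness for BCE and the case $\alpha=2$ for BPR. The results also do not explain the high cosines observed on flatter real datasets. By Theorem 4(a), such an explanation needs more information than the popularity law.

## Appendix A: Theoretical Analysis

### A.1 Two Lemmas

Write $G=-\nabla L(Z)$, $K=VV^\top$ and $F(X)=L(X)+\lambda\|X\|_*$, where $\|\cdot\|_*$ is the nuclear norm. For BCE the offset is held at its optimal value. The subscript $\cdot i$ selects a column, and a set of users as a subscript selects rows.

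**Lemma 1.** *The score matrix of a trained model minimizes $F$ over matrices of rank at most $d$. Moreover,*

$$GV=\lambda U,\qquad G^\top U=\lambda V,\qquad K=(Z^\top Z)^{1/2},\qquad UU^\top=(ZZ^\top)^{1/2}.$$

*With sufficient capacity, $\|G\|_2\le\lambda$.*

*Proof.* For $\operatorname{rank}X\le d$, the minimum of $\frac12(\|U\|_F^2+\|V\|_F^2)$ subject to $UV^\top=X$ is $\|X\|_*$ [7]. This gives the first claim.

The first two identities express stationarity. They imply $\lambda U^\top U=U^\top GV=\lambda V^\top V$. Hence $Z^\top Z=K^2$ and $ZZ^\top=(UU^\top)^2$.

With sufficient capacity, $Z+t\mathbf a\mathbf b^\top$ has rank at most $d$ for all unit vectors $\mathbf a,\mathbf b$. So $L(Z)\le L(Z+t\mathbf a\mathbf b^\top)+\lambda t$ for $t>0$. Letting $t\to0$ gives $\mathbf a^\top G\mathbf b\le\lambda$. ∎

Put $s_i=K_{ii}/\sigma_1$. We have $\sigma_1\mathbf q\mathbf q^\top\preceq K\preceq\sigma_1I$ and $K^2\preceq\sigma_1K$. Thus, for every item $i$ and user set $A$,

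$$q_i^2\le s_i\le1,\quad\|Z_{\cdot i}\|^2\le\sigma_1^2s_i,\quad\langle G_{\cdot i},Z_{\cdot i}\rangle=\lambda\sigma_1s_i,\quad\langle G_A,Z_A\rangle=\lambda\|U_A\|_F^2.\tag{7}$$

**Lemma 2.** *Assume Hypothesis 1. Let $\mathbf x$ be a unit vector with $\sum_{i>k}x_i^2\le\tau\le1$, where $k\le m$. Then*

$$\cos(\mathbf r,|\mathbf x|)\ge\rho_k\sqrt{(1-\tau)/\zeta(2\alpha)}.$$

*If $k=1$ and $x_1\ge0$, then also*

$$\cos(\mathbf r,\mathbf x)\ge\frac{\sqrt{1-\tau}-\sqrt{\tau(\zeta(2\alpha)-1)}}{\sqrt{\zeta(2\alpha)}}\tag{8}$$

*whenever the numerator is nonnegative.*

*Proof.* We have $\|\mathbf r\|\le r_1\sqrt{\zeta(2\alpha)}$ and $\sum_{i\le k}\rho_i|x_i|\ge\rho_k\sqrt{1-\tau}$. For (8), apply Cauchy–Schwarz to $\sum_{i\ge2}\rho_ix_i$. ∎

To prove a bound $c(\alpha)$, it therefore suffices to find $k\le m_0$, depending only on $\alpha$, such that $\tau\le\frac12$ whenever $m\ge m_0$. For $m<m_0$, apply the lemma with $k=m$ and $\tau=0$.

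### A.2 Proof of Theorem 1

We compare item $i$ with item 1, solve the resulting inequality, and then pass to cosines.

**Part 1: comparison with the most popular item.** Let $\mathbf x_i$ and $\mathbf g_i$ be the restrictions of $Z_{\cdot i}/\sigma_1$ and $G_{\cdot i}/\lambda$ to $S_i$. Put $a_i=\langle\mathbf x_i,\mathbf g_i\rangle$. On negatives $G_{ui}z_{ui}\le0$, so (7) gives

$$\|\mathbf x_i\|\le\sqrt{s_i},\qquad\|\mathbf g_i\|\le1,\qquad s_i\le a_i.\tag{9}$$

Since $-f'$ is nonincreasing, $(x_{ui}-x_{v1})(g_{ui}-g_{v1})\le0$ for all $u\in S_i$ and $v\in S_1$. Summing over $u,v$ and using Cauchy–Schwarz,

$$r_1a_i+r_ia_1\le(\mathbf 1^\top\mathbf x_i)(\mathbf 1^\top\mathbf g_1)+(\mathbf 1^\top\mathbf x_1)(\mathbf 1^\top\mathbf g_i)\le\sqrt{r_ir_1}\,\big(\sqrt{s_i}+\sqrt{s_1}\big).\tag{10}$$

**Part 2: the fourth-root law.** Put $b=\sqrt{\rho_i}$ and $t=\sqrt{s_1}$, both in $[0,1]$. By (9) and (10), $s_i+b^2t^2\le b(\sqrt{s_i}+t)$. Equivalently,

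$$\big(\sqrt{s_i}-b/2\big)^2\le b-b\left[(1-t)+b\big(t^2-\tfrac14\big)\right].$$

The bracket is at least $b(1-t+t^2-\frac14)\ge0$. Hence $\sqrt{s_i}\le\sqrt b+b/2=\varepsilon_i$, which proves (2).

**Part 3: the cosines.** For $\alpha>2$ the series $\sum_i(i^{-\alpha/4}+\frac12i^{-\alpha/2})^2$ converges. So $\tau_k\le\frac12$ for some $k=k(\alpha)$, and Lemma 2 gives the bounds for $|\mathbf q|$.

Next let $s_{\max}=\max_is_i$. Since $\sum_is_i\ge1$, we have $s_{\max}\ge\max\{1/(2k),\,1-\tau_1\}$. On a positive pair with $z_{ui}<0$ we have $G_{ui}\ge-f'(0)\ge0$, so that pair contributes at most zero to $a_i$. Therefore

$$\sigma_1s_i\le\sigma_1a_i\le\|(Z_+)_{\cdot i}\|,$$

and $\|Z_+\|_2\ge\sigma_1s_{\max}$. It follows that

$$q_i^+\le\|Z_{\cdot i}\|/\|Z_+\|_2\le\varepsilon_i/s_{\max}.$$

Lemma 2, with a larger $k$, gives $\cos(\mathbf r,\mathbf q^+)\ge c(\alpha)$.

Finally,

$$\tau_1\le\zeta(\alpha/2)+\zeta(3\alpha/4)+\tfrac14\zeta(\alpha)-\tfrac94.$$

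For $\alpha\ge4$ this is below $0.868$, and (8) gives $\cos(\mathbf r,\mathbf q)\ge0.3$. As $\alpha\to\infty$ it equals $(1+o(1))2^{-\alpha/2}$, and $s_{\max}\to1$. Applying (8) to each of the three vectors proves the last claim. ∎

### A.3 Proof of Theorem 2

**Part 1: the bound $|q_i|\le\rho_i^{1/4}$.** Put $\ell=\lambda/\sigma_1$ and $\gamma=\|Z_{\cdot1}\|/\sigma_1$, so that $q_1\le\gamma\le1$. For MSE, $Z+G$ equals 1 on positives. Hence $\mathbf x_i+\ell\mathbf g_i=\mathbf 1/\sigma_1$.

By (9), $\|\mathbf x_i\|\ge s_i$ and $\|\mathbf g_i\|\ge\sqrt{s_i}$. Taking norms for item $i$ and for item 1,

$$s_i^2+2\ell s_i+\ell^2s_i\le r_i/\sigma_1^2\le\rho_i\,(\gamma^2+2\ell\gamma+\ell^2).$$

If $s_i$ exceeded both $\rho_i$ and $\gamma\sqrt{\rho_i}$, each term on the left would exceed the corresponding term on the right. Thus

$$s_i\le\max\{\rho_i,\gamma\sqrt{\rho_i}\}\le\sqrt{\rho_i}.\tag{11}$$

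**Part 2: the signed bound.** Let $\alpha\ge\alpha_*$ and $\beta'=\sum_{i=2}^m\sqrt{\rho_i}$. Then $\beta'<\beta\le1$ and $\sqrt{\rho_2}\le\frac12$. If $\gamma<\sqrt{\rho_2}$, then (11) would give

$$\tfrac34<1-\gamma^2\le1-q_1^2\le\sqrt{\rho_2}\,\beta'<\tfrac12.$$

So $\gamma\ge\sqrt{\rho_2}$, and (11) gives $\sum_{i\ge2}s_i\le\beta'\gamma<1$. In particular $x:=q_1^2>0$.

Let $H=K/\sigma_1-\mathbf q\mathbf q^\top$, so $H\succeq0$ and $H\mathbf q=0$. Define $y\ge0$ by $\sum_{i\ge2}H_{ii}=xy$. Then

$$1-x+xy\le\beta'\gamma<1,\tag{12}$$

so $y<1$. Write $H$ as the Gram matrix of vectors $\boldsymbol\xi_i$. They satisfy $\sum_iq_i\boldsymbol\xi_i=0$, so Cauchy–Schwarz gives $xH_{11}\le(1-x)xy$. Hence $H_{11}\le(1-x)y$ and $\operatorname{tr}H\le y$. Consequently

$$\gamma^2=x+(H^2)_{11}\le x+H_{11}\operatorname{tr}H\le x+(1-x)y^2.$$

The function $\psi(t)=\beta'\sqrt{x+(1-x)t^2}-(1-x+xt)$ is convex. We have $\psi(y)\ge0$ by (12), while $\psi(1)<0$. Therefore $\psi(0)\ge0$, which gives $1-q_1^2\le\beta q_1$. That is,

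$$q_1\ge\tfrac12\big(\sqrt{\beta^2+4}-\beta\big).$$

Together with $\sum_{i\ge2}\rho_i|q_i|\le\zeta(5\alpha/4)-1$, this proves (4). The bound increases with $\alpha$, and at $\alpha_*$ it exceeds $(0.618-0.064)/1.005>0.55$.

**Part 3: weights in $[w,1]$.** Because all weights are at most 1,

$$L(X)\le L(Z)-\langle G,X-Z\rangle+\tfrac12\|X-Z\|_F^2,$$

with equality at $X=Z$. So $Z$ also minimizes $\frac12\|X-(Z+G)\|_F^2+\lambda\|X\|_*$ over rank at most $d$. By von Neumann's trace inequality, any such minimizer has singular values $(\sigma_j(Z+G)-\lambda)_+$ for $j\le d$. Since $Z\ne0$ and $Z+G$ equals 1 on positives,

$$\sigma_1+\lambda=\|Z+G\|_2\ge\sqrt{r_1}.$$

Put $t=\|Z_{\cdot i}\|/\sigma_1\ge|q_i|$ and $v=\|\mathbf x_i\|\le t$. By (7), $\langle G_{\cdot i},Z_{\cdot i}\rangle\ge\lambda\sigma_1t^2$. This also holds for $\lambda=0$, since then $G^\top U=0$. On the other hand,

$$\langle G_{\cdot i},Z_{\cdot i}\rangle\le\sqrt{r_i}\,\sigma_1v-\sigma_1^2v^2-w\sigma_1^2(t^2-v^2).$$

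Combining these inequalities gives

$$(\ell+w)t^2+(1-w)v^2\le\sqrt{\rho_i}\,(1+\ell)\,v.$$

If $v=0$, then $t=0$. Otherwise, by AM–GM and $t\ge v$, the left side is at least $2\sqrt{w(1-w)}\,(1+\ell)\,tv$. This gives $t^2\le\rho_i/(4w(1-w))$. The cosine bounds follow from Lemma 2. For $w=\frac12$, use $k=1$ and $\tau=\zeta(\alpha)-1$. ∎

### A.4 Proof of Theorem 3

Let $T=\{k+1,\dots,m\}$.

**Part 1: from tail items to tail users under BPR.** For a training triple $t=(u,i,j)$, put $\delta_t=z_{ui}-z_{uj}$ and $\varphi_t=-f_0'(\delta_t)$. Then

$$G=\sum_t\varphi_t\,\mathbf e_u(\mathbf e_i-\mathbf e_j)^\top.$$

So $G\mathbf 1=0$. Lemma 1 then gives $V^\top\mathbf 1=0$, and hence $Z\mathbf 1=0$ and $\mathbf q\perp\mathbf 1$.

Let $\Pi$ be the orthogonal projection onto vectors supported on $T$ with sum zero. Let $A$ be the set of users with a positive item in $T$. For $u\notin A$ and $j\in T$, the entry $G_{uj}$ is a nonincreasing function of $z_{uj}$, and this function is the same for all $j\in T$. Chebyshev's sum inequality gives $\langle G_{A^c},Z_{A^c}\Pi\rangle\le0$. Therefore

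$$\lambda\|U_{A^c}\|_F^2\le\langle G_{A^c},Z_{A^c}(I-\Pi)\rangle\le\lambda\|U_{A^c}\|_F\,\|(I-\Pi)V\|_F.$$

Since $\|U\|_F=\|V\|_F$, it follows that $\sigma_1\|\Pi\mathbf q\|^2\le\|\Pi V\|_F^2\le\|U_A\|_F^2$. Also, $\mathbf q\perp\mathbf 1$ implies $(\sum_{i\in T}q_i)^2\le k(m-k)/m$. Hence

$$\sum_{i\in T}q_i^2=\|\Pi\mathbf q\|^2+\frac{(\sum_{i\in T}q_i)^2}{m-k}\le\frac{\|U_A\|_F^2}{\sigma_1}+\frac km.\tag{13}$$

**Part 2: bounding the tail users.** Let $\mathcal T$ be the set of all triples, and $\mathcal T_A$ the set of those with user in $A$. By (7) and $Z\mathbf 1=0$,

$$\sum_{\mathcal T_A}\varphi_t\delta_t=\lambda\|U_A\|_F^2,\qquad\sum_{\mathcal T_A}\varphi_t=\langle G_A,Y_A\rangle,\qquad\sum_{\mathcal T_A}\delta_t=m\langle Z_A,Y_A\rangle.$$

The same identities hold for the set of all users.

Put $D_A=\sum_i\sqrt{|S_i\cap A|}$ and $D=\sum_i\sqrt{r_i}$. The matrices $G/\lambda$ and $Z/\sigma_1$ are contractions that annihilate $\mathbf 1$, so their columns have norm at most $\sqrt{1-1/m}$.

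Sum $(\delta_t-\delta_{t'})(\varphi_t-\varphi_{t'})\le0$ over $t\in\mathcal T_A$ and $t'\in\mathcal T$, and drop the nonnegative term $|\mathcal T_A|\lambda\|U\|_F^2$. This gives

$$|\mathcal T|\,\lambda\|U_A\|_F^2\le m\langle Z_A,Y_A\rangle\langle G,Y\rangle+m\langle Z,Y\rangle\langle G_A,Y_A\rangle\le2(m-1)\lambda\sigma_1DD_A.$$

We also have

$$|\mathcal T|\ge\sum_{j\ge2}|S_1\setminus S_j|\ge(m-1)r_1(1-2^{-\alpha}),$$

together with $D\le\sqrt{r_1}\,\zeta(\alpha/2)$ and $|S_i\cap A|\le r_1\min(\rho_i,R_k)$. Substituting into (13) proves (5).

**Part 3: BCE.** Put $s=\sum_{i\in T}s_i$. On positives, $G_{ui}$ is a positive decreasing function of $z_{ui}$. So (10) remains valid when each $\mathbf x_i$ is replaced by its positive part. This replacement does not decrease $a_i$, and it makes $a_1$ nonnegative. Hence $a_i\le\sqrt{\rho_i}(1+\sqrt{s_i})$, and

$$\sum_{i\in T}a_i\le\sum_{i\in T}\sqrt{\rho_i}+\sqrt{R_ks}.$$

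Let $N$ be the set of negative pairs with item in $T$, and let $\bar z$ be their mean score. Then $|N|\ge(m-k)(r_1-r_2)\ge(m-k)r_1/4$. By (7), $|\bar z|\le\sigma_1\sqrt{s/|N|}$.

Stationarity in $z_0$ says that the entries of $G$ sum to zero. Thus

$$\sum_N|G_{ui}|\le\sum_{y_{ui}=1}G_{ui}\le\lambda\sqrt{r_1}\,\zeta(\alpha/2).$$

On $N$, the quantity $|G_{ui}|=-G_{ui}$ is an increasing function of $z_{ui}$. Chebyshev's sum inequality gives $\sum_NG_{ui}z_{ui}\le|\bar z|\sum_N|G_{ui}|$. Summing the third relation of (7) over $T$,

$$s\le\sum_{i\in T}\sqrt{\rho_i}+\Big(\sqrt{R_k}+\frac{2\zeta(\alpha/2)}{\sqrt{m-k}}\Big)\sqrt s.$$

For $P,Q\ge0$, the inequality $s\le P+Q\sqrt s$ implies $\sqrt s\le\sqrt P+Q$. This proves (6).

**Part 4: the cosines.** Fix $\alpha>2$ and bound $\rho_i$ by $i^{-\alpha}$. By dominated convergence, the right sides of (5) and (6) fall below $\frac12$ when first $k$ and then $m$ are large in terms of $\alpha$. Lemma 2 gives $c(\alpha)$.

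For $k=1$ and $\alpha\ge4$, both bounds give $\sum_{i>1}q_i^2=O(2^{-\alpha/2}+1/m)$. When $2^{-\alpha/2}+1/m$ is below a small absolute constant, (8) gives the signed bound. Otherwise that bound is trivial for large $C$. ∎

### A.5 Proof of Theorem 4

Since $d\ge m$, the matrix $Z$ minimizes $F$ over all matrices. We use the standard fact that the nuclear norm of a $2\times2$ block matrix is at least the sum of the nuclear norms of its diagonal blocks.

**Part 1: the data for (a).** Let $B$ be the set of the last $b=\lfloor m/10\rfloor$ items. Choose $r_m\ge100$ divisible by $b-1$, and set $r_1=\lceil r_mm^\alpha\rceil$. This is consistent with Hypothesis 1. For $i\in B$,

$$r_m\le r_i\le(10/9)^2(r_m+1)\le1.25\,r_m.$$

For each pair of items in $B$, create $\omega=r_m/(b-1)$ *pair users* who interact with exactly those two items. There are $br_m/2$ pair users. Give every remaining interaction to a new user of its own.

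Let $A$ be the set of users of items in $B$, and let $Y'$ be the $A\times B$ block of $Y$. Then

$$Y'^\top Y'=\operatorname{diag}(r_i-\omega)+\omega\mathbf 1\mathbf 1^\top.$$

So $2r_m\le\|Y'\|_2^2\le2.25\,r_m$. Set $\lambda=0.8\sqrt{2r_m}$. On vectors with sum zero, $Y'$ has norm at most $\sqrt{1.25\,r_m}\le\lambda$. In particular $\sigma_2(Y')\le\lambda$.

Let $J$ be the indicator matrix of (pair users) $\times\,B$. Then $\lambda\|J\|_*=0.8\,br_m$. Put $M=m^{1-\alpha/2}$, so that $b\sqrt{r_m}\asymp M\sqrt{r_1}$.

**Part 2: MSE.** The matrix $Y$ is block diagonal, and zeroing the off-diagonal blocks of $Z$ does not increase $F$. So the $A\times B$ block $X$ of $Z$ minimizes the objective $F_B$ of that block. With $t=0.2/(1+\nu)$,

$$F_B(0)-F_B(X)\ge F_B(0)-F_B(tJ)\ge br_m\Big(0.2\,t-\frac{1+\nu}2t^2\Big)=\frac{br_m}{50(1+\nu)}.$$

Let $\mathbf a,\mathbf a'$ be nonnegative unit principal singular vectors of $Y'$, and put $\Delta=\|Y'\|_2-\lambda\in(0,\frac12\sqrt{r_m}]$. Since $\|Y'-\Delta\,\mathbf a\mathbf a'^\top\|_2\le\lambda$, convexity of the loss gives

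$$F_B(0)-F_B(X)\le\langle Y',X\rangle-\lambda\|X\|_*\le\Delta\,\mathbf a^\top X\mathbf a'.$$

Hence both $\sigma_1$ and $\|Z_+\|_2$ are at least $b\sqrt{r_m}/(25(1+\nu))=\Omega(M\sqrt{r_1})$.

By (7), $\lambda K_{ii}\le\sum_{u\in S_i}G_{ui}(1-G_{ui})\le\lambda\sqrt{r_i}$. Thus $\sigma_1\le\operatorname{tr}K=O(M\sqrt{r_1})$, and

$$q_i^2\le\frac{K_{ii}}{\sigma_1}=O(1/M),\qquad(q_i^+)^2\le\frac{\sigma_1K_{ii}}{\|Z_+\|_2^2}=O(1/M).$$

Every unit vector $\mathbf x$ has $\cos(\mathbf r,|\mathbf x|)\le\zeta(\alpha)\max_i|x_i|$, so the MSE claim follows.

**Part 3: BPR.** The weight decay is now $\lambda'=m\lambda/2$. Let $\Pi$ project onto vectors supported on $B$ with sum zero. Let $Z'$ agree with $Z(I-\Pi)$ on the rows outside $A$ and vanish on $A$. By Jensen's inequality, the users outside $A$ have no larger loss under $Z'$ than under $Z$.

On the rows $A$, the negative gradient of the loss at zero is $G^0=\frac m2Y_A(I-\mathbf 1\mathbf 1^\top/m)$. We have $\|G^0\Pi\|_2\le\lambda'$. The matrix $G^0(I-\Pi)$ has rank one and norm at most $\frac34m\sqrt{r_m}$. Convexity and $\|Z\|_*\ge\|Z'\|_*+\|Z_A\Pi\|_*$ give

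$$F(Z)\ge F(Z')-\langle G^0,Z_A\rangle+\lambda'\|Z_A\Pi\|_*\ge F(Z')-\tfrac34m\sqrt{r_m}\,\sigma_1.$$

For an upper bound, extend $J$ by zeros and use $f_0(0)-f_0(t)\ge t/2-t^2/8$ at $t=\frac15$:

$$F(Z)\le F(Z'+J/5)\le F(Z')-0.095\,(m-b)\,br_m+0.08\,mbr_m\le F(Z')-\frac{mbr_m}{200}.$$

Therefore $\sigma_1\ge b\sqrt{r_m}/150=\Omega(M\sqrt{r_1})$.

Now fix $i\notin B$. The users of $S_i$ have $r_i(m-1)$ triples, on which $\sum\varphi_t=\sum_{u\in S_i}G_{ui}\le\lambda'\sqrt{r_i}$. Since $0\le\varphi_t\le e^{-\delta_t}$, we have $\varphi_t\delta_t\le\varphi_t\log m+1/m$. Hence

$$\|U_{S_i}\|_F^2\le\sqrt{r_i}\log m+r_i/\lambda'=O(\sqrt{r_1}\log m).$$

Let $\mathbf p=Z\mathbf q/\sigma_1$. Lemma 1 gives $\lambda'\mathbf q=G^\top\mathbf p$ and $\sigma_1\|\mathbf p_{S_i}\|^2\le\|U_{S_i}\|_F^2$. On negatives $|G_{ui}|\le|P_u|\le2$, and $n\le r_1\zeta(\alpha)$. Thus

$$|q_i|\le\|\mathbf p_{S_i}\|+2\sqrt n/\lambda'=O\big(\sqrt{(\log m)/M}\big).$$

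The items in $B$ add at most $(\sum_{i\in B}\rho_i^2)^{1/2}=O(m^{1/2-\alpha})$ to the cosine, which is of smaller order. This proves (a).

**Part 4: proof of (b).** Give every user exactly one interaction, set all negative weights to zero, and take $\lambda=\frac12$. The objective separates over items. If $\mathbf z$ collects the scores of item $i$ on $S_i$, the term for item $i$ is at least

$$\tfrac12(\sqrt{r_i}-\|\mathbf z\|)^2+\lambda\|\mathbf z\|.$$

This expression is smallest at $\|\mathbf z\|=\kappa_i:=\sqrt{r_i}-\lambda$. Its minimum is attained by any item embedding $\mathbf v_i$ with $\|\mathbf v_i\|^2=\kappa_i$, together with user embeddings $\mathbf v_i/\sqrt{r_i}$ on $S_i$. So every $K\succeq0$ with diagonal $(\kappa_i)$ comes from a trained model.

Take all $\mathbf v_i$ to be positive multiples of one vector. Then $Z\ge0$ has rank one, and $\mathbf q=|\mathbf q|=\mathbf q^+$ is proportional to $(\sqrt{\kappa_i})_i$. Letting $r_1\to\infty$ and then $m\to\infty$ gives the stated limit.

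**Part 5: proof of (c).** Keep the setting of Part 4. Since $\alpha<\alpha_*$, we can choose $m$ and $r_1$ with $\sum_{i\ge2}\kappa_i>\kappa_1>\kappa_2$.

On the items $2,\dots,m$, interpolate linearly between $\operatorname{diag}(\kappa_i)$ and $(\sqrt{\kappa_i\kappa_j})_{ij}$. The top eigenvalue moves continuously from $\kappa_2$ to $\sum_{i\ge2}\kappa_i$. So some interpolant $K'\succeq0$ has top eigenvalue $\mu$ slightly above $\kappa_1$, with a positive unit eigenvector $\mathbf y$.

Put $\theta=\sum_{i\ge2}\rho_iy_i$. Then $0<\theta\le\sqrt{\zeta(2)-1}<1$. Define

$$\eta=\frac{\theta(\mu-\kappa_1)}{1-\theta^2},\qquad K=\begin{pmatrix}\kappa_1&-\eta\,\mathbf y^\top\\-\eta\,\mathbf y&K'\end{pmatrix}.$$

The vector $(\theta,-\mathbf y)$ is an eigenvector of $K$ with eigenvalue $\mu+\eta\theta$. The other eigenvalues are $\kappa_1-\eta\theta$ and the remaining eigenvalues of $K'$.

For $\mu$ close to $\kappa_1$, the matrix $K$ is therefore positive semidefinite with a simple top eigenvalue. By Part 4 it comes from a trained model. That model has $\mathbf q\propto(\theta,-\mathbf y)$, which is orthogonal to $\mathbf r$. ∎
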